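# The query complexity of prediction and attack in the presence of corrupted attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the inference setting of Feige, Mansour and Schapire, an adversary corrupts a random input, and a learner who can query the target function predicts the original label. We ask how the number of queries needed for near optimal play depends on the strength of the adversary. We answer this for both players when the input consists of $n$ uniform bits, the target function is arbitrary, and the adversary may flip $r\le\sqrt n$ bits.

For any small fixed accuracy, and up to a factor of $O(\log n)$ in the exponent, the learner needs $\exp(\min\{r,n/r^2\})$ queries and the adversary needs $\exp(\min\{r,\sqrt n/r\})$. The hardest budget is therefore about $n^{1/3}$ for the learner and about $n^{1/4}$ for the adversary. Attacking can be superpolynomially cheaper than predicting, although the players solve dual linear programs. The lower bounds hold for adaptive randomized algorithms. The upper bounds rest on a dimension-free continuity theorem for the value of the game.

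## 1. Introduction

Suppose that an insurer receives claim forms with $n$ yes/no answers. An expert can say of any truthful form whether the claim should be paid, but every consultation has a price. Before a form arrives, someone who wants the insurer to err may falsify up to $r$ of its answers. The insurer then has to ask the expert about other forms besides the one that arrived. The falsifier has a similar problem, since he needs an expert to find out which answers are worth changing. How many consultations does each side need, and for which $r$ is the task hardest?

Feige, Mansour and Schapire (2015) treat such situations as a zero-sum game. They show that a minimum vertex cover of a certain bipartite graph gives an optimal learner, and that a maximum matching gives an optimal adversary. From this they derive efficient local policies when each input has a constant number of corruptions. In our example an input has roughly $n^r$ corruptions, and the best general local algorithms use $n^{O(r)}$ queries at fixed accuracy, for either player. This suggests that the cost keeps growing with $r$ and is the same on both sides.

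We show that both suggestions are wrong when the inputs are uniformly distributed. Fix a small $\epsilon>0$ and ask each player to come within $\epsilon$ of the value of the game, for every target function. The table gives the logarithm of the number of queries required, up to a factor of $O(\log n)$. Theorem 14 is the precise statement.

| Budget $r$ | Learner | Adversary |
|---|---|---|
| up to $n^{1/4}$ | $r$ | $r$ |
| $n^{1/4}$ to $n^{1/3}$ | $r$ | $\sqrt n/r$ |
| $n^{1/3}$ to $\sqrt n$ | $n/r^2$ | $\sqrt n/r$ |

Beyond $\sqrt n$, polynomially many queries suffice for both. At $r=n^{1/3}$ the adversary plays near optimally with $2^{O(n^{1/6}\log n)}$ queries, and the value of the game can be estimated at the same cost. The learner needs $2^{\Omega(n^{1/3})}$ queries just to beat a coin toss by a constant, even when some hypothesis has error close to zero.

Both upper bounds start from the fact that changing the budget by a $\gamma$ fraction changes the value by $O(\gamma\log(1/\gamma))$, whatever the dimension and the target. The learner uses this slack to restrict attention to smooth hypotheses, whose quality is determined by Fourier coefficients of degree $O(n/r^2)$. The adversary uses it to replace the matching problem by a constant number of flow problems. These have solutions of small Euclidean norm, so an accelerated gradient method solves them in $O(\sqrt n/r)$ local steps.

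The reason for the gap is that the adversary is handed a random point and can neglect any set of small measure. The learner is handed a point chosen by the adversary, which may lie deep inside such a set.

We count queries only. Our learner for large budgets is not claimed to be computationally efficient, and we do not optimize the dependence on $\epsilon$.

### Related work

The game and its graph characterization are due to Feige et al. (2015). For graphs of degree $\Delta$, Yoshida et al. (2012) and Levi et al. (2017) compute near maximum matchings locally, with dependence $\Delta^{O(1/\epsilon^2)}$ on the degree. Cohen and Roghani (2026) improve this to $\Delta^{O(1/\epsilon)}$ for bipartite graphs, matching a lower bound of Behnezhad et al. (2023). That lower bound hides the edges of a specially built graph. Here the corruptions are known and only labels are hidden, and for large $r$ our algorithms make far fewer than $\Delta$ queries.

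On the hypercube, Lange et al. (2023) give local Lipschitz filters for functions with range $[0,r]$, and prove that such filters need $(n/r)^{\Omega(r)}$ lookups for $r$ up to order $n$. Gourdeau et al. (2022) study robust learning of restricted concept classes with local queries. Mahloujifar and Mahmoody (2019) efficiently attack a given classifier using $O(\sqrt n)$ changes. Our adversary has a prescribed budget and must succeed against every classifier. We know of no earlier determination of either player's query complexity as a function of the budget.

Several of our tools are borrowed. Lemma 1 is a form of the inequality of Plünnecke (1970); see Petridis (2011). We prove it through concavity of entropy, in the spirit of Ollivier and Villani (2012) and Samson (2022). Slack in the radius is granted by definition in the tolerant model of Ashtiani et al. (2023), whereas we show that it costs little. The learner uses the low-degree method of Linial et al. (1993). Local simulation of an iterative algorithm goes back to Parnas and Ron (2007), and Cohen and Roghani (2026) apply it to a first-order method. Amplifying a weak matching procedure is also a known scheme (Bhattacharya et al., 2023), and our version resembles an auction (Assadi et al., 2021).

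The lower bounds combine partitions by random arrival times (Miller et al., 2013) with a hidden set of coordinates. The latter device appears in the nonadaptive lower bounds for tolerant testing of Pallavoor et al. (2022) and Chen et al. (2024). The second of these also has exponent $n^{1/4}$.

## 2. Model

The inputs form the cube $\mathcal X=\{-1,1\}^n$, $n\ge2$, with Hamming distance. We write $\mu(A)$ for the uniform measure of a set, $\mu(u)$ for the mean of a function, and $\|u\|_2^2=\mu(u^2)$. The set of points within distance $k$ of $A$ is $A^k$. An arbitrary target $f:\mathcal X\to\{0,1\}$ splits the cube into $F_b=f^{-1}(b)$, $b\in\{0,1\}$. The adversary may replace $x$ by any point of the ball $\rho(x)$ of radius $r$, where $1\le r\le n$.

The loss of a hypothesis $h:\mathcal X\to[0,1]$ is
$$\mathcal L(h)=2^{-n}\sum_x\max_{z\in\rho(x)}|h(z)-f(x)|.$$
An adversary policy $\pi$ assigns to each $x$ a distribution $\pi(\cdot|x)$ on $\rho(x)$. The error of the best response to $\pi$ is
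$$\mathcal V(\pi)=2^{-n}\sum_z\ \min_{b\in\{0,1\}}\sum_{x\in F_b}\pi(z|x).\tag{1}$$

Let $G_k$ be the bipartite graph that joins points of $F_0$ and $F_1$ at distance at most $k$. Let $\nu_k$ be $2^{-n}$ times the size of its maximum matching. By König's theorem this is also the measure of a minimum vertex cover. Feige et al. (2015, Corollary 7) show that
$$OPT:=\min_h\mathcal L(h)=\max_\pi\mathcal V(\pi)=\nu_{2r}.$$

A *$q$-query learner* is a randomized algorithm that receives $z$, makes at most $q$ adaptive queries to $f$, and outputs a bit. Its hypothesis $h(z)$ is the probability that it outputs 1. It is *$\epsilon$-optimal* if $\mathcal L(h)\le OPT+\epsilon$ for every $f$.

A *$q$-query adversary* receives $x$, makes at most $q$ adaptive queries, and outputs a random point of $\rho(x)$. It is *$\epsilon$-optimal* if its policy satisfies $\mathcal V(\pi)\ge OPT-\epsilon$ for every $f$.

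Let $Q_L(n,r,\epsilon)$ and $Q_A(n,r,\epsilon)$ be the least $q$ for which an $\epsilon$-optimal learner and adversary exist, respectively. Since $\mathcal L$ is convex and $\mathcal V$ is concave, for an upper bound it suffices to fix the coins first and bound the expectation of $\mathcal L$ or $\mathcal V$. The constants in $O_\epsilon(\cdot)$ depend only on $\epsilon$.

We use the characters $\chi_S(x)=\prod_{i\in S}x_i$ and the derivatives $\partial_iu(x)=\frac12\big(u(x^{i\to1})-u(x^{i\to-1})\big)$. Products of points are taken coordinatewise.

## 3. Continuity of the optimal error rate

This section shows that a small relative change in the budget has little effect on the value. The main step is to show that a set whose $k$-neighborhood can be spread evenly over it grows slowly near radius $k$.

**Lemma 1** *Let $0\le j<k$ and $\Lambda\ge1$. Suppose that $|Y|\le\Lambda|X\cap Y^k|$ for every $Y\subseteq X^k$. Then $|X^k|\le\Lambda^{1-j/k}|X^j|$.*

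**Proof** Assume $X\neq\emptyset$. By the fractional form of Hall's theorem there is a random pair $(w_0,w_k)$, at distance at most $k$, such that $w_k$ is uniform on $X^k$, $w_0\in X$, and no value of $w_0$ has probability above $\Lambda/|X^k|$. Their entropies satisfy $H(w_k)=\ln|X^k|$ and $H(w_0)\ge\ln|X^k|-\ln\Lambda$.

Consider all distributions on sequences $w_0,\dots,w_k$ that have these two marginals, and in which each step $b_i=w_{i-1}w_i$ flips at most one coordinate. They form a nonempty compact convex set. Take its unique member of maximum entropy.

This distribution is a Markov chain, because the Markov chain with the same laws of consecutive pairs has at least as much entropy. By uniqueness it is also invariant under exchanging the steps $b_i$ and $b_{i+1}$, an operation that alters only $w_i$. These two facts give, for $0<i<k$,
$$H(b_{i+1}|w_i)=H(b_{i+1}|w_i,w_{i-1})\le H(b_{i+1}|w_{i-1})=H(b_i|w_{i-1}),$$
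$$H(b_i|w_i)=H(b_i|w_i,w_{i+1})\le H(b_i|w_{i+1})=H(b_{i+1}|w_{i+1}).$$
Since $H(w_i)-H(w_{i-1})=H(b_i|w_{i-1})-H(b_i|w_i)$, the sequence $H(w_i)$ is concave. As $w_j\in X^j$, we get $\ln|X^j|\ge H(w_j)\ge\ln|X^k|-(1-j/k)\ln\Lambda$. ■

**Theorem 2** *Let $0\le j<k$ and $\gamma=1-j/k$. For every target function, $\nu_k-\nu_j\le\gamma\ln(e/\gamma)$.*

**Proof** Let $K$ be a minimum vertex cover of $G_j$, let $I_b=F_b\setminus K$, and let $\Lambda=1/\gamma$. Choose $X\subseteq I_0$ to maximize $\Lambda\mu(X)-\mu(X^k)$. Comparing $X$ with $I_0$ gives $\mu(I_0\setminus X)\le\gamma$.

For $Y\subseteq X^k$, deleting $X\cap Y^k$ from $X$ removes all of $Y$ from $X^k$. By maximality $|Y|\le\Lambda|X\cap Y^k|$. Lemma 1 therefore gives $\mu(X^k\setminus X^j)\le1-\Lambda^{-\gamma}\le\gamma\ln\Lambda$.

The set $K\cup(I_0\setminus X)\cup(X^k\setminus X^j)$ covers $G_k$. Indeed, an edge missed by the first two parts joins $X$ to $I_1\cap X^k$, and $I_1$ is disjoint from $X^j$. ■

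For the next two sections fix $\epsilon\in(0,1/2)$, and fix $\gamma=\gamma(\epsilon)\in(0,1/4]$ with $2\gamma\ln(e/(2\gamma))\le\epsilon/2$. Put $s=\lceil\gamma r\rceil$. When $r\ge1/\gamma$ we have $\gamma\le s/r\le2\gamma$, and Theorem 2 gives
$$\nu_{2r+2s}-\epsilon/2\ \le\ OPT\ \le\ \nu_{2r-2s}+\epsilon/2.\tag{2}$$

## 4. Computing a near optimal learner policy

Known local algorithms handle small budgets (Section 4.1). For large budgets the learner needs only a random sample (Section 4.2).

### 4.1. Small budgets

**Theorem 3** *(Yoshida et al., 2012; see also Levi et al., 2017) For every $\ell$ there is a randomized local procedure with the following properties on graphs of degree at most $\Delta$, where $\Delta\ge2$. Its coins determine a matching with no augmenting path of length at most $2\ell+1$. It decides whether a given edge is in this matching with $\Delta^{O_\ell(1)}$ adjacency-list probes, in expectation over the coins and a uniformly random edge.*

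Together with the local vertex cover algorithm of Feige et al. (2015), this gives the following bound. The details are in Appendix A.

**Proposition 4** *Both $Q_L(n,r,\epsilon)$ and $Q_A(n,r,\epsilon)$ are at most $n^{O_\epsilon(r)}$.*

For $r<1/\gamma$ this bound is polynomial, so in the remaining upper bounds we may assume (2).

### 4.2. Large budgets

Call a pair of functions $u_0,u_1:\mathcal X\to[0,1]$ *admissible* if each changes by at most $1/s$ across an edge of the cube, and their supports are more than $2r$ apart. For a real function $g$ let
$$\mathrm{score}_g(u_0,u_1)=\mu\big(u_0(1-g)+u_1g\big).$$
An admissible pair defines the hypothesis $h$ that predicts 1 exactly within distance $r$ of the support of $u_1$. This hypothesis is correct on all of $\rho(x)$ whenever $u_{f(x)}(x)>0$. Hence $\mathcal L(h)\le1-\mathrm{score}_f(u_0,u_1)$.

Let $d=\lceil64n/(\epsilon s)^2\rceil$. The learner queries $\lceil64(n+1)^d/\epsilon^2\rceil$ uniform points. It forms the polynomial $g$ of degree at most $d$ whose coefficients are the empirical Fourier coefficients of $f$. It then predicts with an admissible pair that maximizes $\mathrm{score}_g$.

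**Theorem 5** *This learner is $\epsilon$-optimal. Hence $Q_L(n,r,\epsilon)\le n^{O_\epsilon(1+n/r^2)}$.*

**Proof** Let $f^{\le d}$ be the part of $f$ of degree at most $d$. It has at most $(n+1)^d$ coefficients, so $\mathbb E\|f^{\le d}-g\|_2\le\epsilon/8$.

For an admissible pair, $u=u_1-u_0$ satisfies $|u|\le1$ and $\sum_S|S|\hat u(S)^2=\sum_i\|\partial_iu\|_2^2\le n/s^2$. The part of $u$ above degree $d$ thus has norm at most $\epsilon/8$. So for all admissible pairs simultaneously,
$$|\mathrm{score}_f-\mathrm{score}_g|=|\mu(u(f-g))|\le\|f^{\le d}-g\|_2+\epsilon/8.$$

Now let $K$ be a minimum vertex cover of $G_{2r+2s}$, and put $u_b=\max\{0,\,1-\mathrm{dist}(\cdot,F_b\setminus K)/s\}$. This pair is admissible, and its $\mathrm{score}_f$ is at least $1-\nu_{2r+2s}$. The learner's expected loss is therefore at most $\nu_{2r+2s}+\epsilon/2$, which is at most $OPT+\epsilon$ by (2). ■

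## 5. Computing a near optimal adversary policy

We first show that cheapest flows on the cube can be chosen with small Euclidean norm (Section 5.1). This lets us find a fixed fraction of a matching locally (Section 5.2), and we amplify the result to a near optimal policy (Section 5.3). Throughout this section $k=2r-2s$.

### 5.1. Flows

A *flow* is a tuple $\phi=(\phi_1,\dots,\phi_n)$ of real functions in which $\phi_i$ does not depend on $x_i$. The value $\phi_i(x)$ is the amount sent along the edge in direction $i$ at $x$, from its endpoint with $x_i=1$ to the other. The net outflow, cost and norm of $\phi$ are given by
$$\operatorname{div}\phi=\sum_ix_i\phi_i,\qquad\|\phi\|_1=\tfrac12\sum_i\mu(|\phi_i|),\qquad\|\phi\|_2^2=\sum_i\|\phi_i\|_2^2.$$
The cost is $2^{-n}$ times the total amount carried by the edges, and $\|\phi\|_1\le\frac12\sqrt n\,\|\phi\|_2$. The adjoint of $\operatorname{div}$ is $\nabla=(\partial_1,\dots,\partial_n)$, and $\operatorname{div}\nabla\chi_S=|S|\chi_S$.

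**Lemma 6** *If $\mu(v)=0$, then some minimum cost flow with $\operatorname{div}\phi=v$ satisfies $\|\phi\|_2\le\|v\|_2$.*

**Proof** For $\theta>0$ minimize $\sum_i\mu\big(\sqrt{\phi_i^2+\theta^2}\big)$ subject to $\operatorname{div}\phi=v$. By Lagrange multipliers there is a function $p$ with $\phi_i/\sqrt{\phi_i^2+\theta^2}=\partial_ip$ for all $i$. So $\phi_i$ is a strictly increasing function of $\partial_ip$. It follows that for $i\ne j$, both $\partial_j\phi_i$ and $\partial_i\phi_j$ have the sign of $\partial_i\partial_jp$ at every point.

Averaging over $x_i$ and $x_j$ shows that $\mu(x_ix_j\phi_i\phi_j)=\mu(\partial_j\phi_i\cdot\partial_i\phi_j)$. This gives the standard Bochner-type identity
$$\|v\|_2^2=\|\phi\|_2^2+\sum_{i\neq j}\mu(\partial_j\phi_i\cdot\partial_i\phi_j),$$
and hence $\|\phi\|_2\le\|v\|_2$. The objective differs from $2\|\phi\|_1$ by at most $n\theta$, so any limit point as $\theta\to0$ is the required flow. ■

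### 5.2. Finding a fraction of a matching

We use the guarantee of the accelerated proximal gradient method.

**Theorem 7** *(Beck and Teboulle, 2009; Beck, 2017, Theorem 10.34) On a Euclidean space, let $g_1$ be convex with $L$-Lipschitz gradient $g_1'$, let $g_2$ be closed, proper and convex, and let $w^*$ minimize $g_1+g_2$. Starting from $0$, iterate*
$$w_{i+1}=\arg\min_w\Big\{g_2(w)+\tfrac L2\big\|w-\tilde w_i+g_1'(\tilde w_i)/L\big\|^2\Big\},$$
*where $\tilde w_i$ is a suitable combination of $w_i$ and $w_{i-1}$ whose coefficients depend only on $i$. Then the value at $w_T$ exceeds the minimum by at most $2L\|w^*\|^2/T^2$.*

For $A_0\subseteq F_0$ and $A_1\subseteq F_1$, let $\nu(A_0,A_1)$ be $2^{-n}$ times the size of a maximum matching of $G_k$ between these sets. A *short walk* is a walk in the cube from $A_0$ to $A_1$ with at most $2r$ steps.

**Lemma 8** *Let $\eta\in(0,1)$. For all $A_0,A_1$ there are weights $y(W)\ge0$ on the short walks such that:*

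1. *The total weight $|y|:=2^{-n}\sum_Wy(W)$ is at least $\gamma\,\nu(A_0,A_1)-\eta$.*
2. *Given $x\in A_0\cup A_1$, a sampler returns each short walk $W$ that starts or ends at $x$ with probability $y(W)$, and otherwise fails. It makes $n^{O_\eta(1+\sqrt n/r)}$ membership queries to $A_0$ and $A_1$.*

**Proof** Write $\nu=\nu(A_0,A_1)$, $\xi=\eta/6$ and $t=(\xi r)^2/n$. Superscripts $+$ and $-$ denote positive and negative parts.

*A sparse smoothing operator.* Draw a standard exponential variable $E$, and then a point $a$ with independent coordinates of mean $e^{-tE}$. Then $\mathbb E\chi_S(a)=1/(1+t|S|)$. By Hoeffding's inequality and a union bound over $S$, there is a multiset $\mathcal A$ of $O_\eta(n^5)$ points on which every $\chi_S$ has average within $\xi/(1+tn)$ of this value.

Fix $\mathcal A$, and let $Ru(x)$ be the average of $u(ax)$ over $a\in\mathcal A$. The operator $R$ is diagonal in the characters, with these averages as eigenvalues. Checking each character gives the operator norm bounds
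$$\|R\|\le1,\qquad\|\nabla R\|\le t^{-1/2},\qquad\|I-R-t\operatorname{div}\nabla R\|\le\xi.\tag{3}$$
For a flow, let $(R\phi)_i(x)$ be the average of $a_i\phi_i(ax)$. Then $\operatorname{div}R\phi=R\operatorname{div}\phi$ and $\|R\phi\|_1\le\|\phi\|_1$.

*A convex program.* Let $v$ range over functions with values in $[0,1]$ on $A_0$, values in $[-1,0]$ on $A_1$, and value 0 elsewhere. On this set $v^+$ is linear in $v$. We minimize the convex function
$$\Gamma(v,\phi)=-\mu(v^+)+\frac{\|\phi\|_1}{2r}+\xi\|\phi\|_2^2+\xi^{-2}\|R(v-\operatorname{div}\phi)\|_2^2.$$
Take $v=\pm1$ on the endpoints of a maximum matching between $A_0$ and $A_1$, and $v=0$ elsewhere. Routing along shortest paths costs at most $k\nu\le(1-\gamma)2r\nu$. So Lemma 6 shows that $\min\Gamma\le-\gamma\nu+\xi$. Since $\Gamma(0,0)=0$, a minimizer has $\|v\|_2^2+\|\phi\|_2^2\le2/\xi$.

Apply Theorem 7 with $g_1$ the last term of $\Gamma$, and with $g_2$ the remaining terms together with the constraints. By (3) we may take $L=2\xi^{-2}(1+1/t)$. After $T=\lceil3\xi^{-2}\sqrt{1+1/t}\,\rceil=O_\eta(1+\sqrt n/r)$ steps we have a pair $(v,\phi)$ with $\Gamma(v,\phi)\le-\gamma\nu+2\xi$. Consequently
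$$\mu(v^+)-\frac{\|\phi\|_1}{2r}\ge\gamma\nu-2\xi,\qquad\|R(v-\operatorname{div}\phi)\|_2\le2\xi.\tag{4}$$

The coordinates of an iterate are the values of $v$ at points and of $\phi$ on edges. The function $g_2$ is a sum over coordinates, and each coordinate of $g_1'$ involves $O(n|\mathcal A|^2)$ coordinates. So a coordinate of an iterate is determined by that many coordinates of the two preceding iterates, and by the membership of at most one point. By recursion, a coordinate of the final pair costs $n^{O_\eta(T)}$ queries.

*Removing the smoothing.* Put $\psi=R\phi+t\nabla Rv$ and $\sigma=v-\operatorname{div}\psi$. Then
$$\sigma=R(v-\operatorname{div}\phi)+(I-R-t\operatorname{div}\nabla R)v.$$
By (3) and (4),
$$\|\sigma\|_2\le3\xi,\qquad\|\psi\|_1\le\|\phi\|_1+\tfrac12\sqrt{nt}=\|\phi\|_1+\xi r/2.\tag{5}$$

*The walks.* Let $\psi(x,x')\ge0$ be the amount that $\psi$ sends from $x$ to its neighbor $x'$. Since $\operatorname{div}\psi=v-\sigma$, we can define
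$$m(x)=v^+(x)+\sigma^-(x)+\sum_{x'}\psi(x',x)=v^-(x)+\sigma^+(x)+\sum_{x'}\psi(x,x').$$
For a short walk $W=(x_0,\dots,x_l)$ set
$$y(W)=\frac{v^+(x_0)\,v^-(x_l)\prod_{i=1}^l\psi(x_{i-1},x_i)}{\prod_{i=0}^lm(x_i)},$$
with $y(W)=0$ when the numerator vanishes.

From $x_0\in A_0$, the sampler starts with probability $v^+(x_0)$. At a point $x$ it moves to $x'$, succeeds, or fails, with respective probabilities $\psi(x,x')/m(x)$, $v^-(x)/m(x)$ and $\sigma^+(x)/m(x)$. It also fails if it attempts more than $2r$ moves.

From $x_l\in A_1$, the sampler starts with probability $v^-(x_l)$ and runs backwards, using $\psi(x',x)$, $v^+(x)$ and $\sigma^-(x)$ in the same way. In either direction $W$ is returned with probability exactly $y(W)$. This proves item 2.

For item 1, run the forward sampler from every point of $A_0$. By induction on time, the expected total number of visits to $x$ is at most $m(x)$. Hence the expected number of moves from $x$ to $x'$ is at most $\psi(x,x')$. After normalizing by $2^{-n}$, the runs that start have mass $\mu(v^+)$. Those that fail through $\sigma^+$ have mass at most $\mu(\sigma^+)$, and those that are too long have mass at most $\|\psi\|_1/(2r)$. By (4) and (5),
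$$|y|\ge\mu(v^+)-3\xi-\frac{\|\phi\|_1}{2r}-\frac\xi4\ge\gamma\nu-\eta.\qquad■$$

### 5.3. The policy

Let $M=\lceil4/\epsilon\rceil$, $N=M^2$, $B=\lceil M^3/\gamma\rceil$ and $\eta=\gamma/(2M^2)$. We describe a random process on the whole cube, which the adversary will simulate locally. Every point $x$ has a height $u(x)$, initially 0, and a list, initially empty.

**Algorithm LA (local attack).** Perform $N$ phases, each with two steps.

1. For $c=0,\dots,M-1$, perform $B$ rounds of the following form.

   (a) Let $A_0=\{x\in F_0:u(x)\le c\}$ and $A_1=\{x\in F_1:u(x)\le M-1-c\}$.

   (b) Every $x\in A_0\cup A_1$ runs the sampler of Lemma 8 with fresh coins. If it obtains a walk $(x_0,\dots,x_l)$, it appends $x_{\lfloor l/2\rfloor}$ to its list and raises its height by one.

2. Lower every positive height by one.

Heights never exceed $M$, so a list has at most $N+M$ entries. All entries in the list of $x$ lie in $\rho(x)$. On input $x$, the adversary picks a uniform index in $\{1,\dots,N+M\}$ and outputs that entry of the list, or $x$ itself if there is none.

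**Theorem 9** *This adversary is $\epsilon$-optimal, and it can be implemented with $n^{O_\epsilon(1+\sqrt n/r)}$ queries.*

**Proof** Let $Y$ be the expected sum of $|y|$ over all rounds. In a given round, each walk is obtained with the same probability by its two ends, and they append the same point. Hence (1) gives $\mathcal V(\pi)\ge Y/(N+M)$.

Consider one phase, just before its step 2. Let $\nu^{(c)}$ be $\nu(A_0,A_1)$ for the sets defined by $c$ and the heights at this moment. Heights only rise during step 1, so each of the $B$ rounds with parameter $c$ had $|y|\ge\gamma\nu^{(c)}-\eta$. A round raises $\mu(u)$ by $2|y|$ in conditional expectation, and $\mu(u)\le M$. Thus $2B(\gamma\,\mathbb E\nu^{(c)}-\eta)\le M$, which gives $\mathbb E\nu^{(c)}\le1/M^2$.

Fix a maximum matching of $G_k$. An edge $(x,x')\in F_0\times F_1$ of this matching with $u(x)+u(x')<M$ lies between the two sets defined by $c=u(x)$. So just before step 2 we have $\mu(u)\ge M(\nu_k-\sum_c\nu^{(c)})$, and therefore $\mathbb E\mu(u)\ge M\nu_k-1$.

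We now follow $\mu(u^2)$, which starts at 0 and is never negative. In a round, the two ends of any short walk have heights that sum to at most $M-1$. So the round raises $\mu(u^2)$ by at most $2M|y|$ in conditional expectation. Step 2 lowers it by at least $2\mu(u)-1$. It follows that $2MY\ge N(2M\nu_k-3)$. Using $\nu_k\le1/2$ and (2),
$$\mathcal V(\pi)\ge\frac Y{N+M}\ge\nu_k-\frac2M\ge OPT-\epsilon.\tag{6}$$

To compute what $x$ does in a round, we need the labels and current heights of $n^{O_\epsilon(1+\sqrt n/r)}$ points. We compute these recursively, generating each coin on its first use and storing it. The depth of the recursion is the number of rounds, $NMB=O_\epsilon(1)$. ■

The expected length of the list of a uniform point is $2Y$, and (6) places $Y/(N+M)$ in $[OPT-\epsilon,OPT]$. Averaging independent runs, with $\epsilon/2$ in place of $\epsilon$, gives the following. (For bounded $r$ one samples the matching of Appendix A instead.)

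**Corollary 10** *With $n^{O_\epsilon(1+\sqrt n/r)}$ queries one can estimate $OPT$ to within $\epsilon$, with probability at least $2/3$.*

## 6. Lower bounds

Both lower bounds build the target function from random overlapping cells (Section 6.1). Each cell depends on a hidden set of coordinates. To see the cell that matters, a player must flip many hidden coordinates without leaving the cell. We apply this to the learner (Section 6.2) and then to the adversary (Section 6.3).

### 6.1. Hidden cells

Fix $1\le j\le n$ and $\delta\in(0,1/2]$, and put $\beta=\delta/r$ and $\kappa=e^{3\delta}$. A *shape* is a pair $\omega=(J,w)$, where $J$ is a set of $j$ coordinates and $w\in\mathcal X$. Define
$$\lambda_\omega(x)=\prod_{i\notin J}(1+\beta w_ix_i).$$
For each $x$ this has mean 1 over a uniform shape. Flipping at most $r$ coordinates of $x$ changes it by a factor of at most $\kappa$.

**Lemma 11** *Let $\theta=1+\beta^2n/(2j)$. If $x$ and $y$ differ on the set of coordinates $Y$, then for a uniform shape,*
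$$\mathbb E\big[\min\{\lambda_\omega(x),\lambda_\omega(y)\}\,\theta^{|Y\cap J|}\big]\le e^{\beta^2j/2}.$$

**Proof** Bound the minimum by the geometric mean. Given $J$, the geometric mean has expectation $(1-\beta^2)^{|Y\setminus J|/2}\le e^{-\beta^2(|Y|-j)/2}$. Moreover,
$$\mathbb E\,\theta^{|Y\cap J|}=\sum_{U\subseteq Y}(\theta-1)^{|U|}\Pr[U\subseteq J]\le\big(1+(\theta-1)j/n\big)^{|Y|}\le e^{\beta^2|Y|/2}.\qquad■$$

Take a Poisson process of rate 1 on $(0,\infty)$, and mark each of its points $t$ with an independent uniform shape $\omega$ and an independent uniform bit $b$. The triples $a=(t,\omega,b)$ are the *cells*, and $\Pi$ is the set of all cells. Cell $a$ *arrives* at $x$ at time $T_a(x)=t/\lambda_\omega(x)$. For each fixed $x$, the arrival times again form a Poisson process of rate 1.

We use the Mecke formula (Last and Penrose, 2017, Chapter 4). It states that for nonnegative $g$,
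$$\mathbb E\sum_{a\in\Pi}g(a,\Pi\setminus\{a\})=\int_0^\infty\mathbb E\,g\big((t,\omega,b),\Pi\big)\,dt,\tag{7}$$
where on the right $(\omega,b)$ is uniform and independent of $\Pi$.

### 6.2. Lower bound for the learner

**Theorem 12** *For every $\eta\in(0,1/2)$ there is $c>0$ such that the following holds whenever $1/c\le r\le n$. For every learner that makes $q\le c(1+cn/r^3)^{r/4}$ queries, there is a target with $OPT\le\eta$ on which the learner has loss at least $1/2-\eta$.*

**Proof** Take $j=r$, $\delta=(\eta/10)^2$ and $\tau=\ln(1/\delta)$. For small $c$ we have $r\ge8\tau$. A cell is *silent* at $y$ if $y$ and $w$ disagree on fewer than $r/4$ coordinates of $J$. Let $f_\Pi(y)$ be the bit of the first cell to arrive at $y$ among those not silent there, provided it arrives before time $\tau$. Otherwise let $f_\Pi(y)=0$.

For a point $x$, let $a=(t,\omega,b)$ be the first of all cells to arrive at $x$. Call $x$ *good* if $T_a(x)<\tau$ and $a$ is not silent at $x$. In this case $f_\Pi(x)=b$. Arrival times do not depend on the restriction of $w$ to $J$. So by Hoeffding's inequality, $x$ fails to be good with probability at most $e^{-\tau}+e^{-r/8}\le2\delta$.

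*The value is small.* Consider the hypothesis that returns the bit of the first cell to arrive at $z$, silent or not. The ratio of the first two arrival times at $x$ is uniform on $[0,1]$. If it is below $\kappa^{-2}$, then $a$ arrives first throughout $\rho(x)$. This fails with probability $1-\kappa^{-2}\le6\delta$. Hence $\mathbb E\,OPT\le8\delta$.

*The learner fails.* Let $x$ be uniform. Corrupt it to $z=z(x,\omega)$ by overwriting the coordinates in $J$ with those of $w$. Note that $\lambda_\omega(z)=\lambda_\omega(x)$.

Run the learner on $z$ twice with the same coins, first with target $f_\Pi$ and then with target $f_{\Pi\setminus\{a\}}$. The bit $b$ is independent of the second output and the goodness of $x$, taken together. So with probability at least $1/2-\delta$, the point $x$ is good and the second output differs from $f_\Pi(x)$.

The two runs coincide unless the second one queries a point $y$ at which $a$ is not silent and $T_a(y)<\tau$. We bound the probability that this happens while $x$ is good, by summing over all cells $a$ with $T_a(x)<\tau$. By (7), the sum has expectation at most
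$$\tau\sum_{i=1}^q\mathbb E\Big[\min\{\lambda_\omega(z),\lambda_\omega(y_i)\}\cdot\mathbf 1\{|Y_i\cap J|\ge r/4\}\Big].$$
Here $x$, $\omega$ and $\Pi$ are independent, $y_i$ is the $i$th query on input $z=z(x,\omega)$ with target $f_\Pi$, and $Y_i$ is the set on which $y_i$ differs from $z$.

Given $J$ and the coordinates of $w$ outside $J$, the point $z$ is uniform. So $(z,y_i)$ is independent of these, and they are the only parts of $\omega$ on which the integrand otherwise depends. Lemma 11 then bounds each expectation by $2\theta^{-r/4}$, where $\theta=1+\delta^2n/(2r^3)$. For small enough $c$ the total is at most $\delta$.

Thus $\mathbb E\,\mathcal L(h)\ge1/2-2\delta$. By Markov's inequality $\Pr[OPT>\sqrt\delta]\le8\sqrt\delta$. Since $\mathcal L(h)\le1$, some target has $OPT\le\sqrt\delta$ and $\mathcal L(h)\ge1/2-10\sqrt\delta$. ■

### 6.3. Lower bound for the adversary

For the adversary, the label inside a cell is a majority over about $80r^2$ hidden coordinates. An optimal policy moves points toward the majority threshold from both sides. With few queries, the points labeled 0 cannot tell which way to move. The proof of the resulting bound is in Appendix B.

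**Theorem 13** *Let $c=10^{-4}$. If $\epsilon\le c$ and $10\le r\le n$, then $Q_A(n,r,\epsilon)\ge c(1+c\sqrt n/r^2)^{r/10}-1$.*

Proposition 4 and Theorems 5, 9, 12 and 13 together give our main result.

**Theorem 14** *For every $\epsilon\in(0,1/2)$ there are $c,C>0$ such that, for $C\le r\le n$,*
$$c\Big(1+\frac{cn}{r^3}\Big)^{r/4}\ \le\ Q_L(n,r,\epsilon)\ \le\ n^{C(1+\min\{r,\,n/r^2\})}.$$
*If moreover $\epsilon\le10^{-4}$, then*
$$c\Big(1+\frac{c\sqrt n}{r^2}\Big)^{r/10}-1\ \le\ Q_A(n,r,\epsilon)\ \le\ n^{C(1+\min\{r,\,\sqrt n/r\})}.$$
*In particular, for such $\epsilon$, $\max_rQ_L=2^{\tilde\Theta(n^{1/3})}$ and $\max_rQ_A=2^{\tilde\Theta(n^{1/4})}$.*

Since $\ln(1+u)\ge\frac12\min\{u,1\}$, the lower bounds have the exponents listed in the introduction. For any fixed $\alpha>0$ they give $Q_L=n^{\Theta(r)}$ when $C\le r\le n^{1/3-\alpha}$, and $Q_A=n^{\Theta(r)}$ when $C\le r\le n^{1/4-\alpha}$. For larger budgets we do not know whether the factor $\log n$ in the exponent is necessary.

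## References

H. Ashtiani, V. Pathak, and R. Urner. Adversarially robust learning with tolerance. In *ALT*, 2023.

S. Assadi, S. C. Liu, and R. E. Tarjan. An auction algorithm for bipartite matching in streaming and massively parallel computation models. In *SOSA*, 2021.

A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.

A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2009.

S. Behnezhad, M. Roghani, and A. Rubinstein. Local computation algorithms for maximum matching: New lower bounds. In *FOCS*, 2023.

S. Bhattacharya, P. Kiss, and T. Saranurak. Dynamic $(1+\epsilon)$-approximate matching size in truly sublinear update time. In *FOCS*, 2023.

X. Chen, A. De, Y. Li, S. Nadimpalli, and R. A. Servedio. Mildly exponential lower bounds on tolerant testers for monotonicity, unateness, and juntas. In *SODA*, 2024.

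E. Cohen and M. Roghani. Optimal LCA and sublinear estimation for bipartite matching in $\Delta^{O(1/\varepsilon)}$ queries. arXiv:2611.06024, 2026.

U. Feige, Y. Mansour, and R. E. Schapire. Learning and inference in the presence of corrupted inputs. In *COLT*, 2015.

P. Gourdeau, V. Kanade, M. Kwiatkowska, and J. Worrell. When are local queries useful for robust learning? In *NeurIPS*, 2022.

J. Lange, E. Linder, S. Raskhodnikova, and A. Vasilyan. Local Lipschitz filters for bounded-range functions with applications to arbitrary real-valued functions. arXiv:2308.14716, 2023.

G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

R. Levi, R. Rubinfeld, and A. Yodpinyanee. Local computation algorithms for graphs of non-constant degrees. *Algorithmica*, 2017.

N. Linial, Y. Mansour, and N. Nisan. Constant depth circuits, Fourier transform, and learnability. *J. ACM*, 1993.

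S. Mahloujifar and M. Mahmoody. Can adversarially robust learning leverage computational hardness? In *ALT*, 2019.

G. L. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. In *SPAA*, 2013.

Y. Ollivier and C. Villani. A curved Brunn–Minkowski inequality on the discrete hypercube. *SIAM J. Discrete Math.*, 2012.

R. K. S. Pallavoor, S. Raskhodnikova, and E. Waingarten. Approximating the distance to monotonicity of Boolean functions. *Random Structures & Algorithms*, 2022.

M. Parnas and D. Ron. Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. *Theor. Comput. Sci.*, 2007.

G. Petridis. Plünnecke's inequality. *Combin. Probab. Comput.*, 2011.

H. Plünnecke. Eine zahlentheoretische Anwendung der Graphentheorie. *J. Reine Angew. Math.*, 1970.

P.-M. Samson. Entropic curvature on graphs along Schrödinger bridges at zero temperature. *Probab. Theory Related Fields*, 2022.

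Y. Yoshida, M. Yamamoto, and H. Ito. Improved constant-time approximation algorithms for maximum matchings and other optimization problems. *SIAM J. Comput.*, 2012.

## Appendix A. Proof of Proposition 4

**Proof** Let $\Delta=(n+1)^{2r}$. The graph $G_{2r}$ has degree at most $\Delta$, and an adjacency list can be found with $\Delta$ queries to $f$. Let $\ell=\lceil2/\epsilon\rceil$, and let $\mathcal M$ be the matching of Theorem 3.

Algorithm LVC of Feige et al. (2015, Theorems 11 and 12) takes a bipartite graph with known sides and a matching $\mathcal M$ with no augmenting path of length at most $2\ell+1$. It produces a vertex cover of expected size at most $(1+1/\ell)|\mathcal M|$. It decides whether $x$ is in the cover from the edges within distance $\ell$ of $x$ and their membership in $\mathcal M$. Hence the cover has expected measure at most $OPT+\epsilon/2$, and $2^{-n}|\mathcal M|\ge OPT-\epsilon/2$.

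Each edge is within distance $\ell$ of $\Delta^{O(\ell)}$ vertices. So collecting this information at a uniform $x$ takes at most $q_0=\Delta^{O_\ell(1)}$ queries in expectation. Call $x$ *expensive* if it takes more than $2q_0/\epsilon$. The expensive points have expected measure at most $\epsilon/2$, and they are recognized by stopping at that many queries.

The learner adds the expensive points to the cover. On input $z$ it examines every $x\in\rho(z)$ and returns the label of one that is outside the cover, or 0 if there is none. All such points have the same label, since they are within distance $2r$ of each other. So its loss is at most the measure of the enlarged cover.

The adversary moves a matched point that is not expensive to a canonical point within distance $r$ of both it and its partner. It leaves other points unchanged. An expensive point spoils at most one pair, so (1) gives $\mathbb E\,\mathcal V\ge OPT-\epsilon$. ■

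## Appendix B. Proof of Theorem 13

**Proof** Let $m=40r^2$ and $j=2m-1$. If $j>n$, then $\sqrt n/r<9$ and the claimed bound is negative, so assume $j\le n$. Use the cells of Section 6.1 with $\delta=10^{-3}$, and put $\tau=10^{-2}$.

The *region* of a cell $a$ is $C_a=\{y:T_a(y)<\tau\}$. The *level* of $y$ in $a$ is the integer $\ell_a(y)=\frac12\big(1+\sum_{i\in J}w_iy_i\big)$. Let $f_\Pi(y)=1$ if some cell has $y\in C_a$ and $\ell_a(y)\ge1$, and let $f_\Pi(y)=0$ otherwise. The number of regions containing a given point is Poisson with mean $\tau$.

For a uniform $y$, the level $\ell_a(y)$ is independent of $T_a(y)$. Let $p_i$ be the probability of level $i$. Then $p_i=p_{1-i}$, and the largest value is
$$p=p_1=\binom{2m}m4^{-m}\ge\frac1{2\sqrt m}\ge\frac1{13r}.$$
Since $p_{i+1}/p_i=(m-i)/(m+i)\ge1-2i/m$ for $1\le i<m$, every level from $1-2r$ to $2r$ has probability at least $(1-4r^2/m)p=0.9p$.

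*The value.* Fix a cell $a$ and a setting of the coordinates outside $J$ that lies in $C_a$. For $1\le i\le2r$, the pairs at distance $2r$ between levels $i$ and $i-2r$ form a nonempty biregular bipartite graph. Such a graph has a matching that saturates its smaller side. In total this gives a matching inside $C_a$ of normalized size at least $1.8rp\,\mu(C_a)$.

Discard the pairs that have an endpoint in another region. The remaining pairs, over all cells, form a matching of $G_{2r}$. The normalized number discarded is at most $\sum_{a\ne a'}\mu(C_a\cap C_{a'})$, whose expectation is $\tau^2$. Hence
$$\mathbb E\,OPT\ge\tau(1.8rp-\tau).\tag{8}$$

*A response to a $q$-query adversary.* Let $h(z)=1$ if some cell has $T_a(z)<\kappa\tau$ and $\ell_a(z)>-r/10$, and let $h(z)=0$ otherwise. Suppose that the adversary maps a uniform $x$ to $z$ and that $h$ errs. Levels of $x$ and $z$ differ by at most $r$, and their arrival times differ by a factor of at most $\kappa$. So one of the following holds for some cell $a$.

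1. $x\in C_a$ and $-r/5<\ell_a(x)\le0.9r$.
2. $\tau\le T_a(x)<\kappa^2\tau$.
3. $x\in C_a$ and $\ell_a(x)\le-r/5$, while $T_a(z)<\kappa\tau$ and $\ell_a(z)>-r/10$.

Indeed, if $f_\Pi(x)=1$, then a cell responsible for this label satisfies case 1. If $f_\Pi(x)=0$, then a cell responsible for $h(z)=1$ satisfies one of the three.

Case 1 involves at most $1.1r+1\le1.2r$ levels, so it has probability at most $1.2rp\tau$. Case 2 has probability at most $(\kappa^2-1)\tau\le0.007\tau$.

In case 3, run the adversary on $x$ with the same coins and the target $f_{\Pi\setminus\{a\}}$. Either this run queries a point of $C_a$ of positive level, or it outputs the same $z$. In both events one of its queries, or its output, is a point $y$ with $T_a(y)<\kappa\tau$ and $\ell_a(y)-\ell_a(x)\ge r/10$.

Let $Y$ denote the set on which $x$ and $y$ differ. Then $\ell_a(y)-\ell_a(x)=\sum_{i\in Y\cap J}w_iy_i$. By (7), case 3 has probability at most
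$$(q+1)\kappa\tau\,\max_{x,y}\ \mathbb E_\omega\Big[\min\{\lambda_\omega(x),\lambda_\omega(y)\}\cdot\mathbf 1\Big\{\sum_{i\in Y\cap J}w_iy_i\ge r/10\Big\}\Big].$$

Put $\zeta=1+\beta\sqrt{n/j}$. Then $\frac12(\zeta+\zeta^{-1})\le\theta$, for the $\theta$ of Lemma 11. Given $J$ and the coordinates of $w$ outside $J$, the sum consists of $|Y\cap J|$ independent uniform signs. By the exponential Markov inequality it reaches $r/10$ with probability at most $\theta^{|Y\cap J|}\zeta^{-r/10}$. Since $\kappa e^{\beta^2j/2}\le2$, Lemma 11 bounds the probability of case 3 by $2\tau(q+1)\zeta^{-r/10}$.

Now $\zeta\ge1+c\sqrt n/r^2$. So if $q+1\le c(1+c\sqrt n/r^2)^{r/10}$, case 3 has probability at most $2c\tau$. Combining the three cases with (8),
$$\mathbb E\big[OPT-\mathcal V(\pi)\big]\ge\tau\,(0.6rp-\tau-0.007-2c)\ge0.01\,(0.046-0.018)>c.$$
Hence the adversary fails to be $\epsilon$-optimal on some target. ■
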